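\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\begin{frontmatter}

\title{Fashion, durability and the number of recommendations: stability thresholds for diffusion consumer theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consumers who learn from peers choose among the few products they have seen, and these were bought some time ago. We ask when this alone can sustain fashion. In a large, well-mixed market with constant total sales, each buyer takes her favourite among the products of $k$ random peers. Products are finite in number, and tastes are fixed but arbitrary. When all products share one lifetime distribution of finite variance, we prove that equilibrium is locally asymptotically stable for all tastes and all such distributions if and only if $k\ge4$. With $k=3$ and a fixed lifetime, some tastes produce perpetual cycles. With $k\ge16$, the market converges to the same allocation from every history in which sales shares are bounded away from zero. If adoption instead passes through $q$ exponential stages of equal mean, and $k\ge3$, such convergence holds for all tastes if and only if $k>q$. The main tool is an entropy inequality between a flow of purchases and its moving average.
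\end{abstract}

\end{frontmatter}

\section{Introduction}

People often discover products by seeing others use them \citep{Rogers}. \citet{Mercure} proposed to rebuild consumer theory on this observation. Each agent maximises utility over her own small set of known products, and the stock of goods in use trails behind current choices because goods take time to wear out. He argued that fashions and path dependence follow, and that optimisation ceases to be a reliable description of the market. His equations, however, summarise the individual choice sets by a logit weighted by market shares. With fixed and distinct utilities that rule selects a single product, and lasting change comes from innovation. This leaves open whether heterogeneous knowledge can generate fashion by itself.

There are two reasons to think that it can. Take the market for cars. Although every driver has a consistent ranking, majorities may prefer model B to A, C to B, and A to C, so that whichever model is common invites the spread of the next. Moreover, the cars that a buyer sees reflect decisions made over the last fifteen years, and feedback with a lag tends to overshoot. A modeller rarely knows the distribution of rankings, and may know little about that of lifetimes. We therefore ask whether some number of recommendations stabilises the market, whatever these distributions are.

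Learning from small samples of peers was studied by \citet{Arthur} and \citet{Ellison}. The results closest to ours come from social choice. \citet{Laslier} showed that an urn reinforcing the winner among three alternatives of a tournament converges, while with two it may cycle. \citet{Brandl} let a random voter compare two draws, and obtain approximate convergence by adding mutations. Our equilibrium is the stable lottery of \citet{Cheng}, in the independent-sampling form of \citet{CharikarB}; see also \citet{CaiZ}, and \citet{CaiY} for self-play algorithms. None of these models has an ageing stock. Non-exponential waiting times appear in \citet{Kara}, who give sufficient conditions for convergence of pairwise comparison dynamics, and in the three-species model of \citet{Vilk}. We know of no earlier condition on the sample size that covers all tastes and all lifetimes.

In this article, we give such conditions for a well-mixed market with fixed tastes and constant total sales. For a common lifetime distribution of finite variance, four recommendations always give local stability, and three do not. Sixteen give convergence from every history with sales shares bounded away from zero. Neither number depends on how many products there are. We do not claim that sixteen is optimal. For adoption in equal exponential stages and at least three recommendations, we find the exact global threshold: there must be more recommendations than stages.

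We first review the static choice model (section~\ref{s:review}). We then add durability, state the theorems and prove the convergence results (section~\ref{s:theory}). Section~\ref{s:cycles} explains how cycles arise, and section~\ref{s:concl} draws the consequences for consumer theory. Three longer arguments are given in the appendices.

\section{Review of choice among the products of peers}\label{s:review}

\subsection{Choice modelling with $k$ recommendations}

There are $n$ products, whose shares $S$ of the stock in use lie in the simplex $\Delta$. By \emph{tastes} we mean any probability distribution over strict rankings $\prec$ of the products.\footnote{This includes logit, nested logit, probit and every other random utility model without ties. Statements about all tastes cover all $n$.} A buyer meets $k\ge2$ peers, drawn independently of each other and of her ranking, and buys the best product that she has seen. Throughout, $m=k-1$. With $\vartheta$ uniform on $[0,1]$ and independent of the ranking, define
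\begin{equation}
u_i(S)=\vartheta S_i+\sum_{j\prec i}S_j,\qquad f_i(S)=k\,\E\big[u_i(S)^m\big].
\end{equation}
A given buyer chooses $i$ with probability $(\sum_{j\preceq i}S_j)^k-(\sum_{j\prec i}S_j)^k$. The aggregate choice probabilities therefore satisfy
\begin{equation}\label{e:P}
P_i(S)=S_if_i(S),\qquad \sum_iS_if_i(S)=\Big(\sum_iS_i\Big)^k,
\end{equation}
the second identity holding on all of $\mathbb R^n$. The fitness $f_i$ is the ratio of a product's share of sales to its share of the stock.

\subsection{Equilibrium and its limits}

An \emph{equilibrium} is a point $S^*\in\Delta$ with $f_i(S^*)\le1$ for all $i$, so that no product, present or absent, can gain ground. By eq.~\ref{e:P}, $f_i(S^*)=1$ on the support $I=\{i:S_i^*>0\}$. Equilibria exist \citep{CharikarB}: any fixed point of the correspondence $S\mapsto\arg\max_{Q\in\Delta}\sum_iQ_if_i(S)$ is one, and Kakutani's theorem supplies a fixed point. We fix an equilibrium and write
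\[
\av{X}=\sum_{i\in I}S_i^*X_i,\qquad \phi_i=u_i(S^*).
\]
Operations inside the brackets are applied product by product.

An equilibrium need not be approached. Take $k=2$, the three rotations of one ranking of three products in equal proportions, and the adjustment rule $\dot S=P(S)-S$. Then $f_1+f_2+f_3=3$, so $S_1S_2S_3$ is conserved. These are the closed orbits of the rock--paper--scissors game \citep{Hofbauer}.

\section{A theory of word of mouth for durable goods}\label{s:theory}

\subsection{Peers display the choices of the past}

Let $x(t)\in\Delta$ be the shares of new purchases, whose total flow is constant. Let $h$ be the probability density of the age of the decisions behind the visible stock. We assume that $h$ has bounded variation. The market obeys
\begin{equation}\label{e:dyn}
S(t)=\int_0^\infty h(s)\,x(t-s)\,ds,\qquad x(t)=P(S(t))\qquad(t\ge0).
\end{equation}
If every good is used at once and lasts for a random time $L>0$, with the same law for all products, then
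\begin{equation}\label{e:life}
h(s)=\Pr(L>s)/\E L .
\end{equation}
Exponential lifetimes of mean $\tau$ give $\tau\dot S=P(S)-S$. If a decision instead passes through $q$ exponential stages, such as financing, delivery and use, and only the last is visible, then $h$ is the density of a sum of $q$ independent exponential variables.

A \emph{history} is a measurable $x:(-\infty,0)\to\Delta$ whose coordinates are bounded away from zero. Each history determines a unique solution of the Volterra equation~\ref{e:dyn}, by successive approximation. The path $S$ is Lipschitz, with a constant depending only on the total variation of $h$. Since $P_i\ge S_i^k$, no $S_i$ can have a first zero, so each $x_i$ is bounded away from zero on bounded intervals.

For $k\ge3$ the equilibrium is unique (Lemma~\ref{l:holder}). We call it \emph{globally attracting} if $S(t)\to S^*$ from every history. We call it \emph{locally stable} if, for every $\epsilon>0$, all histories sufficiently close to $S^*$ in the uniform norm give solutions that stay within $\epsilon$ of $S^*$ and converge to it. A \emph{fashion cycle} is a positive, non-constant, periodic solution of eq.~\ref{e:dyn} on the whole time axis.

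\begin{theorem}[Durable goods]\label{t:main}
Let $h$ be given by eq.~\ref{e:life}, with $\E L^2<\infty$.
\begin{enumerate}
\item[(a)] If $k\ge4$, the equilibrium is locally stable for all tastes.
\item[(b)] If $k\ge16$, it is globally attracting for all tastes.
\item[(c)] If $5\le k\le15$, it is globally attracting provided $f_i\ge c_k$ on $\Delta$ for all $i\in I$. The constants, defined in section~\ref{s:four}, satisfy $c_5<0.27$, $c_6<0.092$ and $c_{10}<0.002$.
\item[(d)] If $k=3$ and $\E L\,\E L^3<\frac98(\E L^2)^2$, some tastes have a fashion cycle. If $k=3$ and $L$ is constant, there are also tastes whose equilibrium is not locally stable.
\end{enumerate}
\end{theorem}

\begin{theorem}[Adoption in stages]\label{t:stages}
Let $k\ge3$, and let $h$ be a finite mixture of densities of sums of at most $k-1$ independent exponential variables. Then the equilibrium is globally attracting for all tastes.
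\end{theorem}

\begin{theorem}[Fashion]\label{t:cycles}
Let $k\ge3$, and let $h$ have finite mean $\mu$ and variance $\sigma^2<\mu^2/(k-1)$. Then some tastes have a fashion cycle.
\end{theorem}

Together with the example for $k=2$, Theorem~\ref{t:main} shows that four is the exact threshold for local stability. For $q$ stages of equal mean, $\sigma^2/\mu^2=1/q$. Theorems~\ref{t:stages} and~\ref{t:cycles} then show, for $k\ge3$, that global attraction holds for all tastes exactly when $k>q$.

We will use one elementary criterion. Suppose $g\ge0$ is continuous and vanishes only at $S^*$. Since $S$ is Lipschitz,
\begin{equation}\label{e:crit}
\int_0^\infty g(S(t))\,dt<\infty\quad\Longrightarrow\quad S(t)\to S^*.
\end{equation}

\subsection{Heterogeneous tastes pull towards a single allocation}

For $S\in\Delta$ and $i\in I$, put
\[
\rho_i=f_i(S)^{1/m},\qquad R_i=k\,\E\big[\phi_i^{m-1}u_i(S)\big],\qquad \gamma(S)=\av{\rho}-1 .
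\]

\begin{lemma}\label{l:holder}
Let $k\ge3$. Then $\rho_i\ge R_i$ and $\av R\ge1$. If $S\ne S^*$, then for some $i\in I$ the variable $u_i(S)$ is not a constant multiple of $\phi_i$, and $\gamma(S)>0$. In particular, the equilibrium is unique.
\end{lemma}

\begin{proof}
Differentiating the identity in eq.~\ref{e:P} at $S^*$ in the direction $S$ gives
\[
\sum_iS_if_i(S^*)+m\av R=k .
\]
The sum is at most 1, so $\av R\ge1$. As $k\E\phi_i^m=1$, H\"older's inequality gives $R_i\le\rho_i$. Because $m\ge2$, equality requires $u_i=R_i\phi_i$ almost surely.

Suppose that this holds for all $i\in I$, and fix a ranking of positive probability. Both sides are affine in $\vartheta$, so they agree for every $\vartheta$. If $j$ is the next member of $I$ above $i$, then
\[
\phi_i|_{\vartheta=1}=\phi_j|_{\vartheta=0}>0,\qquad u_i|_{\vartheta=1}\le u_j|_{\vartheta=0},
\]
whence $R_i\le R_j$. The top member of $I$ has $\phi_i|_{\vartheta=1}=1$, so its $R_i$ is at most 1. Thus all $R_i\le1$, and $\av R\ge1$ forces all $R_i=1$. Comparing coefficients of $\vartheta$ gives $S_i=S_i^*$ on $I$, so $S=S^*$. Finally, any equilibrium has $\gamma\le0$, and must therefore be $S^*$.
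\end{proof}

Away from equilibrium, then, the products of $I$ are favoured on average, even after the $m$-th root of their fitness is taken. The more recommendations there are, the more concave this root is, and the more lag the market can absorb.

\subsection{One recommendation for each stage of adoption}

The following combination of logarithms with the inequality of arithmetic and geometric means is familiar from staged epidemics \citep{Guo}.

\begin{proof}[Proof of Theorem~\ref{t:stages}]
Take one component of the mixture, with stage means $\tau_1,\dots,\tau_q$ and $q\le m$. Put $y^0=x$, and let $y^j$ be the convolution of $y^{j-1}$ with the exponential density of mean $\tau_j$. Then $\tau_j\dot y^j=y^{j-1}-y^j$. Applying the inequality of the means to the $q$ ratios $y^{j-1}/y^j$ and $m-q$ ones, we obtain
\[
\frac{d}{dt}\sum_{j=1}^q\tau_j\av{\log y^j}=\sum_{j=1}^q\av{\frac{y^{j-1}}{y^j}-1}\ge m\av{\Big(\frac{x}{y^q}\Big)^{1/m}-1}.
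\]
The function being differentiated is finite at $t=0$ and never positive. The integral of the right side over $[0,T]$ is therefore bounded above, uniformly in $T$. Now $S$ is the average of the $y^q$ over the components, and $y\mapsto y^{-1/m}$ is convex. Since $x_i/S_i=f_i$, we get $\int_0^\infty\gamma(S(t))\,dt<\infty$. Lemma~\ref{l:holder} and eq.~\ref{e:crit} finish the proof.
\end{proof}

The lemma also covers a shares equation of the form used by \citet{Mercure}, with a turnover time for each product. Let $\tau_i\dot S_i=cP_i(S)-S_i$, where $c(t)\ge\min_i\tau_i/\max_i\tau_i$ is the factor that keeps $\sum_iS_i=1$. Then
\[
\frac d{dt}\sum_i\tau_i(S_i^*\log S_i-S_i)=c(\av f-1)\ge cm\gamma .
\]
For $k\ge3$, all solutions with positive initial shares thus converge to $S^*$, whatever the $\tau_i$.

\subsection{An entropy inequality for an ageing stock}

Approximating a fixed lifetime takes arbitrarily many stages, so Theorem~\ref{t:stages} gives no uniform bound on $k$ for durable goods. We obtain one from a different inequality. Define
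\[
\psi(y)=y-1+2\log y,\qquad M_ax(t)=\frac1a\int_{t-a}^tx(s)\,ds .
\]

\begin{lemma}\label{l:lag}
Let $x:\mathbb R\to(0,\infty)$ be measurable, bounded above and away from zero, and equal to one constant outside a bounded interval. Then, for every $a>0$,\footnote{For small oscillations, this reduces to the inequality $(y/\sin y)^2+y/\tan y\ge2$ of \citet{Wu}.}
\[
\int_{\mathbb R}\psi\Big(\frac{x}{M_ax}\Big)\,dt\le0 .
\]
\end{lemma}

\begin{proof}
By mollification and dominated convergence, we may take $x$ smooth. We vary the lifetime $a$. Write $M=M_ax$ and $x^-(t)=x(t-a)$, so that $a\partial_aM=x^--M$ and $a\partial_tM=x-x^-$. Set
\[
G(a)=\int\Big(\frac xM-1\Big)dt,\qquad K(a)=\int\log\frac Mx\,dt .
\]
The integrands have bounded support, and we must show $G\le2K$. Since $\int\partial_t\log M\,dt=0$,
\[
aK'=\int\Big(\frac{x^-}M-1\Big)dt=G .
\]
Using $y-1\ge\log y$ and $\int\log(x^-/x)\,dt=0$, we also have
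\[
aG'=G-\int\Big(\frac{xx^-}{M^2}-1\Big)dt\le G-\int\log\frac{xx^-}{M^2}\,dt=G+2K .
\]
Hence $[a(G-2K)]'=G-2K+aG'-2G\le0$. As $a(G-2K)\to0$ when $a\to0$, the claim follows.
\end{proof}

This puts a finite budget on the quantity
\[
\D(S)=\av{\psi(f(S))},
\]
which plays the part of entropy production.

\begin{lemma}\label{l:budget}
Let $h$ be as in Theorem~\ref{t:main}. Given a history, let $\eta\in(0,1]$ be the minimum over $i\in I$ of $\inf_{t<0}x_i/\max(S_i^*,\sup_{t<0}x_i)$. Then, for all $T>0$,
\[
\int_0^T\D(S(t))\,dt\le-\psi(\eta)\,\E L^2/\E L .
\]
The bound tends to zero as the history tends uniformly to $S^*$.
\end{lemma}

\begin{proof}
Fix $a>0$. Let $\tilde x=x$ on $[-a,T]$ and $\tilde x=S^*$ elsewhere. By Lemma~\ref{l:lag}, the integral of $\av{\psi(\tilde x/M_a\tilde x)}$ over $\mathbb R$ is at most zero. The integrand vanishes before $-a$, and is at least $\psi(\eta)$ on $[-a,0)$. After $T$ it is at least $3\av{\log(S^*/M_a\tilde x)}$, which is non-negative because it is a multiple of a relative entropy. Therefore
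\[
\int_0^T\av{\psi(x/M_ax)}dt\le-a\,\psi(\eta).
\]
By eq.~\ref{e:life}, $S=\E[L\,M_Lx]/\E L$. The function $y\mapsto\psi(x/y)$ is convex, so averaging over $a=L$ with weight $L/\E L$ proves the bound.
\end{proof}

\subsection{Local stability with four recommendations, and global attraction with more}\label{s:four}

It remains to determine the sign of $\D$. We split it as
\begin{equation}\label{e:split}
\D=\av{\Psi(\rho)}+3m\gamma,\qquad \Psi(r)=\psi(r^m)-3m(r-1).
\end{equation}
The derivative $\Psi'(r)=m(r^{m-1}+2/r-3)$ is strictly convex, with $\Psi'(1)=0$ and $\Psi''(1)=m(m-3)$. For $k\ge5$, therefore, $\Psi$ rises from $-\infty$ to a positive maximum, falls to $\Psi(1)=0$, and then rises again. It has one zero $r_k$ in $(0,1)$, and $\Psi\ge0$ on $[r_k,\infty)$. We set $c_k=r_k^m$. Direct evaluation gives $r_5<0.72$, $r_6<0.62$ and $r_{10}<0.5$.

\begin{proof}[Proof of Theorem~\ref{t:main}(c)]
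The hypothesis says that $\rho_i\ge r_k$, so $\D\ge3m\gamma$. Apply Lemmas~\ref{l:holder} and~\ref{l:budget} and eq.~\ref{e:crit}.\footnote{The hypothesis holds, for example, if each product of $I$ is the first choice of at least a fraction $c_k$ of buyers, since $(1-(1-S_i)^k)/S_i\ge1$.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
We first show that $\D(S)>0$ for $S\ne S^*$ near $S^*$. For $k\ge5$ this follows from eq.~\ref{e:split}, since each $\rho_i$ is close to 1.

For $k=4$ we have $\av{\Psi(\rho)}=O(|S-S^*|^3)$, while
\[
\rho_i^3-R_i^3=4\,\E\big[(u_i-R_i\phi_i)^2(u_i+2R_i\phi_i)\big]\ge8R_i\,\E\big[\phi_i(u_i-R_i\phi_i)^2\big].
\]
Near $S^*$ this gives $\gamma\ge\av{\rho-R}\ge Q$, where $Q=\av{\E[\phi(u-R\phi)^2]}$. Each $u_i-R_i\phi_i$ is linear in $S$ and vanishes at $S^*$, so $Q$ is a quadratic form in $S-S^*$. By Lemma~\ref{l:holder}, it is positive at every non-zero point of the cone generated by $\Delta-S^*$. This cone is polyhedral, hence closed. Thus $Q\ge c|S-S^*|^2$ for some $c>0$, which dominates the cubic term.

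Now take $\epsilon$ so small that $\D$ is continuous on $|S-S^*|\le\epsilon$ and positive there except at $S^*$. Consider a solution that starts within $\epsilon/2$ of $S^*$ and first reaches distance $\epsilon$ at time $T$. Its speed is bounded, so $\int_0^T\D\,dt$ exceeds a positive constant independent of the history. Lemma~\ref{l:budget} excludes this for histories close enough to $S^*$. Their solutions stay in the ball, where Lemma~\ref{l:budget} and eq.~\ref{e:crit} give convergence.
\end{proof}

Far from equilibrium, a product can have almost no buyers, and its term in $\D$ is then very negative. The next lemma, proved in \ref{a:sixteen}, shows that with enough recommendations the other products always compensate.

\begin{lemma}\label{l:sixteen}
There is an absolute constant $c>0$ such that $\D\ge\min(3m\gamma,c)$ on $\Delta$, for all $k\ge16$ and all tastes.
\end{lemma}

Theorem~\ref{t:main}(b) follows from Lemmas~\ref{l:holder}, \ref{l:budget} and~\ref{l:sixteen} and eq.~\ref{e:crit}.

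\section{The origin of fashion cycles}\label{s:cycles}

Label the products by the integers modulo an odd prime $n$, and put $\zeta=e^{2\pi\ii/n}$. Call tastes \emph{cyclic} if they are invariant under $j\mapsto j+1$. Their equilibrium is uniform. For $p\not\equiv0$, the vector $(\zeta^{pj})_j$ is an eigenvector of the Jacobian of $P$ at equilibrium, with an eigenvalue $\lambda_p$ that is affine in the tastes. Let $\Lambda_n\subset\mathbb C$ be the convex set of possible values of $\lambda_1$. The relabelling $j\mapsto-j$ shows that it is closed under conjugation.

The imaginary part of an eigenvalue measures how fast demand rotates among products, and $1-\operatorname{Re}\lambda$ measures how strongly the rotation is damped. In \ref{a:spiral} we construct tastes with little damping.

\begin{lemma}\label{l:spiral}
Let $k\ge3$ and $\bar c>(m-1)/(2m)$. There are $c\in(0,\bar c)$ and numbers
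\[
\lambda^{(N)}=1+\ii b_N-(c+o(1))\,b_N^2,\qquad b_N>0,\quad b_N\to0,
\]
such that, for each $N$, the distance from $\lambda^{(N)}$ to $\Lambda_n$ tends to zero as $n\to\infty$.
\end{lemma}

Write $\hat h(\nu)=\int h(s)e^{-\ii\nu s}ds$. A small oscillation of frequency $\nu$ reproduces itself when $\hat h(\nu)\lambda_1=1$. In \ref{a:hopf} we turn this into an exact solution.

\begin{lemma}\label{l:hopf}
If $1/\hat h(\nu)$ lies in the interior of $\Lambda_n$ for some $\nu>0$, then some cyclic tastes on $n$ products have a fashion cycle.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:cycles}]
As $\nu\to0$,
\[
1/\hat h(\nu)=1+\ii\mu\nu-\bar c\,\mu^2\nu^2+o(\nu^2),\qquad \bar c=\tfrac12\big(1-\sigma^2/\mu^2\big)>\frac{m-1}{2m}.
\]
Apply Lemma~\ref{l:spiral}. Choose $\theta$ with $c/\bar c<\theta<\sqrt{c/\bar c}$, so that $\theta<\bar c\theta^2/c<1$, and put $\nu=\theta b_N/\mu$. For large $N$, these inequalities place $1/\hat h(\nu)$ strictly inside the triangle with vertices $1$, $\lambda^{(N)}$ and $\overline{\lambda^{(N)}}$. The distance from each vertex to $\Lambda_n$ tends to zero; for the vertex 1, this is because it is the limit of the sequence $\lambda^{(N)}$. By convexity, $1/\hat h(\nu)$ is interior to $\Lambda_n$ for large $n$, and Lemma~\ref{l:hopf} applies.
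\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(d)]
For the density in eq.~\ref{e:life},
\[
\frac{\sigma^2}{\mu^2}=\frac{4\,\E L\,\E L^3}{3(\E L^2)^2}-1,
\]
so the first assertion is Theorem~\ref{t:cycles} with $k=3$.

For the second, scale time so that $L=1$, and apply Lemma~\ref{l:spiral} with $\bar c=1/3>1/4$. The linearisation of eq.~\ref{e:dyn} has the solution $e^{zt}(\zeta^j)_j$ when $z/(1-e^{-z})=\lambda_1$. For $\lambda_1=1+\kappa$ near 1, there is a root $z=2\kappa-\frac23\kappa^2+O(|\kappa|^3)$, continuous in $\kappa$. At $\lambda^{(N)}$ its real part is $2(\frac13-c+o(1))b_N^2$, which is positive for large $N$. The same then holds at some point of $\Lambda_n$, for large $n$. A steady state of a smooth renewal equation with bounded delay is unstable if its characteristic equation has a root with positive real part \citep{Diekmann}.\footnote{That result uses the $L^1$ norm on histories. Here the choice of norm is immaterial: by Gronwall's inequality, a perturbation that is small in $L^1$ gives one that is uniformly small on the next unit interval.}
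\end{proof}

Four recommendations leave no margin for further delay. A fixed lifetime has $\sigma^2/\mu^2=1/3$. Adding any fixed delivery time raises $\mu$ without changing $\sigma$, and Theorem~\ref{t:cycles} then gives cycles with $k=4$.

\section{Conclusions}\label{s:concl}

We have examined whether fashion can arise from limited knowledge alone, in a well-mixed market with fixed tastes and constant total sales. The answer depends on the number of recommendations and on the shape of the lag between choice and visibility.

First, fashion requires neither innovation nor a desire for distinction. Three recommendations and a fixed product lifetime suffice for some tastes. Our examples use many products, and we have not shown that their cycles are attracting.

Second, heterogeneous knowledge does not by itself imply path dependence. Under the conditions of Theorem~\ref{t:main}(b) or Theorem~\ref{t:stages}, the final allocation is independent of the history and of the lag. A temporary subsidy cannot alter it, although a permanent one may do so by changing rankings.

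Third, in these cases the final allocation can be found by optimisation. By eq.~\ref{e:P}, $\max_if_i\ge1$ on $\Delta$, so $S^*$ is the unique minimiser of this convex function. It can also sustain product diversity without innovation. A product ranked first by more than a fraction $1/k$ of buyers must have $S_i^*>0$, since otherwise $f_i(S^*)>1$.

Finally, the least number of recommendations beyond which global attraction holds, for all tastes and all common lifetime distributions of finite variance, lies between four and sixteen. Its exact value remains open.

\appendix

\section{Positive entropy production with sixteen recommendations}\label{a:sixteen}

We prove Lemma~\ref{l:sixteen}. Fix $S\in\Delta$ and $m\ge15$.

\paragraph{The rank line}
Following \citet{CharikarA}, lay the products of $I$ along $[0,1]$ in a buyer's order of increasing preference, giving product $i$ length $S_i^*$. At the point $\phi=\phi_i$, put $u(\phi)=u_i(S)$. This defines a random non-decreasing function with values in $[0,1]$, and
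\[
\av{\E F(\phi,u)}=\E\int_0^1F(\phi,u(\phi))\,d\phi
\]
for any integrable $F$. Write $w=k\phi^m$, so that $\E w_i=1$ for $i\in I$.

Let $\xi(s)$ be the length of $\{u\le s\}$, and put $Z(s)=k\,\E\xi(s)^m$. Fubini's theorem gives $\av R=(k-\int_0^1Z)/m$, so $\int_0^1Z\le1$ by Lemma~\ref{l:holder}. Since $Z$ is non-decreasing,
\begin{equation}\label{e:b}
\delta:=\int_0^{0.9}Z\le0.9,\qquad b:=0.9-\delta\ge0,\qquad\int_{0.9}^1Z\le b+0.1 .
\end{equation}

Let $\tilde\psi(y)$ equal $\psi(y)$ for $y\ge1$ and $3m(y^{1/m}-1)$ for $y\le1$. This function is concave, as both pieces are concave with value 0 and slope 3 at $y=1$. Also $\psi(f_i)\ge\tilde\psi(f_i)-\Psi^-(\rho_i)$, where $\Psi^-=\max(-\Psi,0)$. Applying Jensen's inequality to $f_i=\E[w_i(u_i/\phi_i)^m]$, and using $\av R\ge1$, we get
\begin{equation}\label{e:gl}
\D\ge\E\int_{\{u>\phi\}}w\,\Psi(u/\phi)\,d\phi-\av{\Psi^-(\rho)}.
\end{equation}
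We bound both terms by functions of $b$ alone.

\paragraph{The gain}
Write $\Psi(u/\phi)=\int_\phi^u\Psi'(s/\phi)\,ds/\phi$, exchange the integrals, and substitute $y=(\phi/s)^m$. The first term of eq.~\ref{e:gl} becomes
\[
\int_0^1ks^m\,\E\int_{\min\{1,(\xi(s)/s)^m\}}^1\big[y^{1/m}(2+1/y)-3\big]\,dy\,ds .
\]
The bracket does not increase when $1/m$ is replaced by $1/15$. After that replacement it is decreasing in $y$ and vanishes at $y=1$. The inner integral is thus at least $\Phi((\xi/s)^m)$, where
\[
\Phi(z)=15(1-z^{1/15})+\tfrac{15}8(1-z^{16/15})-3(1-z)\quad(z\le1),\qquad\Phi(z)=0\quad(z\ge1)
\]
is non-negative, non-increasing and convex. Keep only $s\in[0.9,1]$, where $ks^m\,ds$ has mass $W=1-0.9^k>0.8$. By Jensen's inequality and eq.~\ref{e:b}, the gain is at least $W\Phi((b+0.1)/W)$, and so at least
\[
\Sigma(b):=0.8\,\Phi\Big(\frac{b+0.1}{0.8}\Big).
\]

\paragraph{The loss}
Put $d_i=\E[w_i(0.9-u_i)_+]$. Since $\phi_i\le1$,
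\[
\rho_i\ge R_i\ge\E[w_iu_i]\ge0.9-d_i .
\]
A set $B\subseteq I$ of equilibrium share $\beta$ occupies length $\beta$ on every buyer's line. The integral of $w$ over the part of it lying in $[0,\xi]$ is therefore at most
\[
\int_0^\beta k(\xi-y)_+^m\,dy\le k\xi^m\int_0^\beta e^{-my}\,dy .
\]
Taking $\xi=\xi(s)$, averaging over buyers and integrating over $s\in[0,0.9]$ gives
\begin{equation}\label{e:major}
\sum_{i\in B}S_i^*d_i\le\int_0^\beta\delta e^{-my}\,dy .
\end{equation}
Single products $B=\{i\}$ show that $d_i\le\delta$ and $d_i<0.9$. Hence $\rho_i\ge b$ and $\rho_i>0$, so $\D$ is finite.

On $(0,0.9]$ define $\chi(r)=(3r-2\log r-44/15)_+$. This function is convex and vanishes on $[0.47,0.9]$, as evaluation at the two endpoints shows. It is therefore non-increasing. Since $m\ge15$, we have $\Psi^-\le m\chi$, and in particular $r_k\le0.47$. As $\Psi^-$ is non-increasing, $\Psi^-(\rho_i)\le F(d_i)$, where $F(d)=m\chi(0.9-d)$ is convex and non-decreasing.

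Arrange the $d_i$ in decreasing order as a step function $d^\downarrow$ on $[0,1]$, with steps of length $S_i^*$, and put $g(y)=\delta e^{-my}$. With $F'$ the right derivative,
\[
\int_0^1\big[F(g)-F(d^\downarrow)\big]\ge\int_0^1F'(d^\downarrow)(g-d^\downarrow)\ge0 .
\]
The last step is summation by parts with eq.~\ref{e:major}, since $F'(d^\downarrow)$ is non-negative and non-increasing. Substituting $r=0.9-g(y)$ shows that, for $b\le0.47$,
\[
\av{\Psi^-(\rho)}\le\Pi(b):=\int_b^{0.47}\frac{\chi(r)}{0.9-r}\,dr .
\]

\paragraph{Comparison}
If $b\ge0.47$, then all $\rho_i\ge r_k$, and $\D\ge3m\gamma$ by eq.~\ref{e:split}. Otherwise $\D\ge\Sigma(b)-\Pi(b)$. Both functions are continuous and independent of $k$ and of the tastes, so it suffices to check $\Sigma>\Pi$ on $[0,0.47]$.

Both are convex. For $\Pi$, this holds because $\chi$ is convex with $\chi(0.9)=0$, which makes the integrand non-increasing. Expanding $1/(0.9-r)$ as a geometric series and integrating term by term gives
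\[
\Pi(0)=0.759\ldots,\qquad\Pi(0.04)=0.507\ldots,\qquad\Pi(0.2)=0.137\ldots,\qquad\Pi(0.47)=0 .
\]
The tangents to $\Sigma$ at $0$, $0.1$ and $0.34$, rounded downwards, give the following lower bounds.
\begin{center}
\begin{tabular}{cccc}
\hline
Interval & Line below $\Sigma$ & Line at the endpoints & $\Pi$ at the endpoints\\
\hline
$[0,\,0.04]$ & $0.79-5.71b$ & $\ge0.79,\ \ge0.56$ & $<0.77,\ <0.52$\\
$[0.04,\,0.2]$ & $0.66-2.48b$ & $\ge0.56,\ \ge0.16$ & $<0.52,\ <0.14$\\
$[0.2,\,0.47]$ & $0.32-0.67b$ & $\ge0.18,\ \ge0.005$ & $<0.14,\ =0$\\
\hline
\end{tabular}
\end{center}
Each line exceeds the convex function $\Pi$ at both ends of its interval, and hence throughout it. \qed

\section{Tastes with little damping}\label{a:spiral}

We prove Lemma~\ref{l:spiral}. Take the $n$ rotations of a ranking $j_1\prec\dots\prec j_n$ in equal proportions. Put $v(u)=\zeta^{j_p}$ on $((p-1)/n,p/n]$, and $V(u)=\int_0^uv$. Product 0 has position $p$ in the rotation by $-j_p$. There, perturbing the shares by $(\zeta^j/n)_j$ changes $u_0$ by $\overline{v(u)}V(u)$, where $u=(p-1+\vartheta)/n$. Hence
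\begin{equation}\label{e:lambda}
\lambda_1=\lambda[v]:=1+km\int_0^1u^{m-1}\,\overline{v(u)}\,V(u)\,du .
\end{equation}

Now let $v$ be any continuous map from $[0,1]$ to the unit circle whose values are uniformly distributed. The arguments of the points $v(p/n)$ become equidistributed. Matching these points, in order of argument, with the $n$-th roots of unity moves them by $o(1)$, uniformly, and defines a ranking. So the distance from $\lambda[v]$ to $\Lambda_n$ tends to zero.

We let $v$ wind many times round the circle at a varying speed. Let $A\ge0$ be a trigonometric polynomial of period 1, with $A(0)=0$ and $\int_0^1A=1$, and put $U(y)=\int_0^yA$. For an integer $N>\deg A$, set $\Omega=2\pi N$ and $v(U(y))=e^{\ii\Omega y}$. For every integer $p\ne0$,
\[
\int_0^1v^p\,du=\int_0^1A(y)e^{\ii p\Omega y}\,dy=0 .
\]
Thus $v$ is uniformly distributed and $V(1)=0$. Integration by parts gives $V(U(y))=A(y)e^{\ii\Omega y}/(\ii\Omega)+O(\Omega^{-2})$, uniformly in $y$. Since $2\operatorname{Re}(\bar vV)=(|V|^2)'$, eq.~\ref{e:lambda} yields
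\begin{align*}
\operatorname{Im}\lambda[v]&=-\frac{km}{\Omega}\int_0^1U^{m-1}A^2\,dy+O(\Omega^{-2}),\\
1-\operatorname{Re}\lambda[v]&=\frac{km(m-1)}2\int_0^1u^{m-2}|V|^2\,du
=\frac{km(m-1)}{2\Omega^2}\int_0^1U^{m-2}A^3\,dy+O(\Omega^{-3}).
\end{align*}
The conjugates $\lambda^{(N)}=\overline{\lambda[v]}$ therefore have the required form, with
\[
c=c(A)=\frac{m-1}{2km}\,\frac{\int U^{m-2}A^3}{\big(\int U^{m-1}A^2\big)^2}>0 .
\]

This expression is continuous on probability densities in $L^3[0,1]$. The permitted polynomials are dense among them: approximate a density by $\sin^2(\pi y)B(y)$ with $B\ge0$ continuous and periodic, replace $B$ by a Fej\'er mean, and normalise. Finally, for $U(y)=y^J$,
\[
c(A)=\frac{m-1}{2km}\,\frac{(kJ-1)^2}{J(kJ-2)}\longrightarrow\frac{m-1}{2m}\qquad(J\to\infty).
\]
Some permitted $A$ thus has $c(A)<\bar c$. \qed

\section{From an eigenvalue to an exact cycle}\label{a:hopf}

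We prove Lemma~\ref{l:hopf} by the implicit function method of \citet{Crandall}, with the tastes as parameters.

An interior point of $\Lambda_n$ is attained by cyclic tastes giving positive probability to every ranking. Indeed, it is a mixture of a nearby point of $\Lambda_n$ with the value of $\lambda_1$ for uniformly random rankings. Choose such tastes with $\hat h(\nu)\lambda_1=1$.

Since $\hat h$ vanishes at infinity, there is a largest integer $\ell\ge1$, not divisible by $n$, with $\hat h(\ell\nu)\lambda_\ell=1$. Relabel the products by $j\mapsto\ell j$ and replace $\nu$ by $\ell\nu$. As $n$ is prime, we now have
\begin{equation}\label{e:nonres}
\hat h(\nu)\lambda_1=1,\qquad\hat h(p\nu)\lambda_p\ne1\quad\text{for }|p|\ge2,\ n\nmid p .
\end{equation}
The tastes still have full support, and $\Lambda_n$ has interior. They therefore lie, at $z=0$, in a real-affine family of cyclic tastes indexed by small $z\in\mathbb C$, for which $\hat h(\nu)\lambda_1=1+z$. Denote the corresponding choice maps by $P^z$.

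Let $X$ be the Banach space of real $2\pi$-periodic functions whose Fourier coefficients are absolutely summable and vanish at all multiples of $n$. For $y\in X$, put
\[
S_j(\theta)=\frac{1+y(\theta+2\pi j/n)}{n},\qquad\mathcal N_z(y)(\theta)=nP_0^z(S(\theta))-1 .
\]
The $S_j$ sum to one. By cyclic symmetry, $nP^z_j(S(\theta))-1=\mathcal N_z(y)(\theta+2\pi j/n)$, and these quantities sum to zero. Thus $\mathcal N_z$ is a polynomial map from $X$ to $X$. It fixes 0, and its derivative there multiplies the $p$-th coefficient by $\lambda_p$. Let $H$ multiply the $p$-th coefficient by $\hat h(p\nu)$. Then $t\mapsto S(\nu t)$ solves eq.~\ref{e:dyn} on the whole time axis exactly when $y=H\mathcal N_z(y)$.

Substitute $y=\epsilon(\cos\theta+g)$, where $g\in X$ has no modes $\pm1$, and divide $y-H\mathcal N_z(y)$ by $\epsilon$. The result is a smooth function of $(\epsilon,g,z)$ that vanishes at the origin. Its derivative there with respect to $(g,z)$ multiplies the $p$-th coefficient of $g$ by $1-\hat h(p\nu)\lambda_p$, and sends $z$ to $-\operatorname{Re}(ze^{\ii\theta})$. The multipliers are non-zero by eq.~\ref{e:nonres}, and they tend to 1. The derivative is therefore an isomorphism onto $X$.

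The implicit function theorem gives a solution $(g,z)$ for every small $\epsilon$. For small $\epsilon\ne0$, the resulting shares are positive, periodic and non-constant. \qed

\end{document}
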